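# Stochastic complexity and the price of a state for finite-state sources with forbidden words

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that every ergodic unifilar source of entropy rate $H>0$ has an integer invariant $b$ that determines how well large finite-state machines fit its output. The best machine with $\kappa n/\log n$ states leaves, on $n$ letters, an empirical entropy that tends almost surely to $\max\{H-b\kappa,0\}$. The integer $b$ is the least number of free parameters in a coarsening of the true machine. Equivalently, $b+1$ is the least rank of a subgroup of the free group containing the return words of the source. A penalty of $c\log n$ per state is strongly consistent if and only if $c\ge b$, and the nonpredictive stochastic complexity per letter tends to $H\min\{1,(\alpha-1)/2b\}$, where $\alpha$ is the alphabet size. The same integer gives the VC dimension of finite automata on the language of the source.

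*AMS Subject Classification:* Primary 62B10, 94A29; secondary 20E05, 68Q45.

*Key words:* Stochastic complexity; constrained sources; order estimation; free groups.

## 1. Introduction

This work concerns the fitting of finite-state (FS) models when no bound is placed on the number of states. A model with $k$ states over $\alpha$ letters has $(\alpha-1)k$ parameters, so the minimum description length (MDL) principle (Rissanen, 1983, 1986) charges $\frac12(\alpha-1)\log n$ bits per state on a sample of length $n$. Weinberger and Feder (1994) proved that a charge of $c\log n$ with $c>2\alpha+1$ yields a strongly consistent estimator, and they left the case of the MDL charge open.

Their theorem allows transitions of probability zero, and hence sources with forbidden words, such as constrained codes and streams of codewords. We ask how the forbidden words affect what a state is worth. That is, how much likelihood can each additional state extract from a sample of a *given* source?

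One might expect the answer to vary gradually with the amount of choice the source has. A source that concatenates a few long words makes a choice at only a small fraction of the instants, and a tree that follows its output has few branchings per state. We show, however, that a state is worth asymptotically $b\log n$ bits, where $b$ is always an integer between $1$ and $\alpha-1$. It does not depend on the values of the positive transition probabilities, and it is found by a finite minimization over the machines that the true machine refines. As a consequence, we determine exactly the sources for which the MDL estimator is consistent.

For Markov chains, the MDL penalty is consistent without a bound on the order (Csiszár and Shields, 2000), and van Handel (2011) studied how far it can be lowered. For FS classes, consistent estimators were also given by Kieffer (1993) and Dębowski (2020). These results, like that of Weinberger and Feder, rest on upper bounds for the likelihood that a class can gain, and so they give sufficient conditions. Ziv and Merhav (2007) found that the critical size of a context-tree predictor is linear in $n$. The closest sharp result known to us is that of Ishigami and Tani (1997), who showed that $k$-state automata have VC dimension $(\alpha-1+o(1))k\log k$ when all words are allowed. In Section 4 we extend it to the language of any of our sources.

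The difficulty lies in constructing a machine with $b$ independently programmable transitions per state, all of which can be exercised by words that the source emits. We obtain it from two theorems of group theory, due to Kielak (2020) and Jaikin-Zapirain (2026), which are stated and applied in the Appendix. The invariant is defined in Section 2, and the main result is proved in Section 3.

## 2. Nonpredictive stochastic complexity and the reduced rank of a source

Let $A$ be an alphabet of $\alpha\ge2$ letters. Logarithms are to base 2, and $[u]^+=\max\{u,0\}$. A *machine* $M$ consists of a set of $|M|$ states, an initial state, and a next-state function. Assigning a distribution on $A$ to each state gives a *model*. The largest probability that a model on $M$ assigns to $x_1^n$ is $2^{-n\hat H(x_1^n|M)}$, where $\hat H(x_1^n|M)$ is the empirical conditional entropy of a letter given the state. Put

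$$\hat H_k(x_1^n)=\min_{|M|\le k}\hat H(x_1^n|M),$$

and, for $c>0$,

$$l_c(x_1^n)=\min_M\bigl\{n\hat H(x_1^n|M)+c|M|\log(n+1)\bigr\}.\tag{1}$$

Let $\hat F_c(n)$ be any minimizer in (1). The value $c=(\alpha-1)/2$ gives the nonpredictive stochastic complexity $l_{\rm NP}$ of Weinberger and Feder (1994, Eq. (2)) and the corresponding MDL estimator.

The source is a model on a machine $F$ with state set $S$, initial state $s_0$, next-state function $f$ and probabilities $p(a|s)$. Its law is $P$. We assume that no model with fewer than $k_0=|S|$ states has the same law. The graph $\Gamma$ of the source has an edge from $s$ to $f(s,a)$, labelled $a$, whenever $p(a|s)>0$. Throughout, $\Gamma$ is strongly connected and the entropy rate $H$ is positive. In particular, $-n^{-1}\log P(x_1^n)\to H$ almost surely.

All graphs below are directed and labelled by letters. A graph is *deterministic* if the edges leaving each vertex have distinct labels. A partition of $S$ defines a quotient graph, whose vertices are the classes and whose edges are the distinct triples $([s],a,[f(s,a)])$ with $p(a|s)>0$. A deterministic quotient is called a *coarsening* of $\Gamma$. If it has vertex set $V$, edge set $E$ and out-degrees $d_v$, then the models it supports have

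$$\sum_{v\in V}(d_v-1)=|E|-|V|$$

free parameters.

**Definition.** The *reduced rank* $b$ of the source is the minimum of $|E|-|V|$ over all coarsenings of $\Gamma$.

The partition with one class shows that $b\le\alpha-1$, and $H>0$ implies $b\ge1$. Thus $b=1$ for every binary source, and clearly $b=\alpha-1$ when no transition is forbidden.

A *loop* is the label of a closed path at $s_0$ in $\Gamma$. Let $\Lambda$ be the set of loops, regarded as a subset of the free group $\mathbb F$ on $A$. Since some state has two outgoing edges, there are loops $g,g'$ neither of which is a prefix of the other. We fix $u_0=gg'$ and $u_1=g'g$, which are distinct loops of equal length.

The following lemma uses the correspondence between subgroups and graphs (Stallings, 1983).

**Lemma 1.** *The least rank of a subgroup of $\mathbb F$ containing $\Lambda$ is $b+1$.*

**Proof.** Every loop labels a closed path at $[s_0]$ in any coarsening. Hence $\Lambda$ lies in the image of the fundamental group of that coarsening, which has $|E|-|V|+1$ generators.

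Conversely, let $K$ be a subgroup containing $\Lambda$. Let $w_s$ label a path from $s_0$ to $s$, and let $r_s$ label a path back. The coset $Kw_s=Kr_s^{-1}$ does not depend on the choice of $w_s$. Partition $S$ according to this coset. The quotient is a connected subgraph of the coset graph of $K$. It is therefore deterministic, and its fundamental group is a free factor of $K$. Thus $|E|-|V|+1\le\operatorname{rk}K$. □

**Example.** Let $A=\{0,1,2,3\}$, and let the source concatenate words drawn independently, with positive probabilities, from one of the codes

$$\{0,123\},\qquad\{0,123,13\},\qquad\{0,123,13,11\}.\tag{2}$$

The loops are the concatenations of codewords. In each code the letter-count vectors of the words are linearly independent, so no subgroup containing the code has fewer generators than the code has words. Hence $b=1,2,3$, respectively. If the words of the first code are instead selected by a Markov chain of high order, then $F$ can have arbitrarily many free parameters, but $b$ is still $1$.

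## 3. The main result

**Theorem 1.** *With probability one,*

$$\lim_{n\to\infty}\ \sup_{k\ge k_0}\left|\hat H_k(x_1^n)-\Bigl[H-\frac{bk\log n}{n}\Bigr]^+\right|=0 .$$

**Theorem 2.** *For every $c>0$, the following hold with probability one.*

(a) *If $c\ge b$, then for all large $n$ the machine $\hat F_c(n)$ has $k_0$ states, and its next-state function agrees with $f$ on the edges of $\Gamma$ after a renaming of the states. Moreover,*

$$l_c(x_1^n)=-\log P(x_1^n)+ck_0\log n+O(\log\log n).$$

(b) *If $c<b$, then*

$$|\hat F_c(n)|\sim\frac{nH}{b\log n},\qquad \hat H(x_1^n|\hat F_c(n))\to0,\qquad \frac{l_c(x_1^n)}n\to\frac{cH}{b}.$$

**Corollary.** *The MDL estimator of the number of states is strongly consistent if and only if $2b\le\alpha-1$. With probability one,*

$$\frac{l_{\rm NP}(x_1^n)}{n}\to H\min\Bigl\{1,\frac{\alpha-1}{2b}\Bigr\}.$$

For the three sources in (2), the limits are $H$, $3H/4$ and $H/2$. For a binary source the limit is $H/2$, however severe its constraints.

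Both theorems are deduced from Lemmas 2 and 3. The first bounds the fit of all machines, and the second provides machines that attain the bound.

**Lemma 2.** *With probability one there is a finite $C$ such that, for all $n$ and $k$,*

$$n\hat H_k(x_1^n)\ge-\log P(x_1^n)-bk\log k-\frac{bk}2\log\Bigl(1+\frac nk\Bigr)-Ck .$$

**Lemma 3.** *For every $\varepsilon>0$, with probability one there is a $k_1$ such that, for all $k\ge k_1$ and all $n$,*

$$n\hat H_k(x_1^n)\le\bigl[-\log P(x_1^n)-(1-\varepsilon)bk\log k\bigr]^++\varepsilon k\log k .$$

**Proof of Theorem 1.** By passing to subsequences, it suffices to consider $k=k_n\ge k_0$ with $(k\log n)/n\to\kappa\in[0,\infty]$.

If $\kappa<\infty$, then $k=o(n)$, so the last two terms in Lemma 2 are $o(n)$. Hence $\liminf\hat H_k\ge[H-b\kappa]^+$, and this is trivial for $\kappa=\infty$.

For $0<\kappa<\infty$ we have $(k\log k)/n\to\kappa$, and Lemma 3 gives the matching upper bound. For $\kappa=0$ the upper bound is attained by $F$, and for $\kappa=\infty$ it follows by monotonicity in $k$. □

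**Proof of Theorem 2.** Comparison with the one-state machine shows that only sizes $k=O(n/\log n)$ can occur in (1).

Let $c<b$, and write $\kappa=(k\log n)/n$. By Theorem 1, $\hat H_k+cn^{-1}k\log(n+1)$ equals $[H-b\kappa]^++c\kappa+o(1)$, uniformly over these sizes with $k\ge k_0$. For $k<k_0$ it is at least $H-o(1)$. The function $[H-b\kappa]^++c\kappa$ has its unique minimum $cH/b<H$ at $\kappa=H/b$. This proves (b).

Now let $c\ge b$, and add $\log P(x_1^n)$ to the criterion in (1). The result is at most $ck_0\log(n+1)$ for $F$. For a machine with $k=O(n/\log n)$ states, Lemma 2 shows that it is at least

$$bk\log\frac{n+1}k-\frac{bk}2\log\Bigl(1+\frac nk\Bigr)-Ck\ \ge\ \frac{bk}3\log\frac nk$$

when $n$ is large. The right-hand side increases with $k$ in this range. Hence all machines with more than $3ck_0/b$ states are eventually excluded, and finitely many machines remain.

Fix one of them, $M$. The pair $(s,z)$ of states of $F$ and $M$ is a finite Markov chain, and the letters emitted at successive visits to $(s,z)$ are independent with law $p(\cdot|s)$. The law of the iterated logarithm, together with the $\chi^2$ bound on divergence, gives

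$$n\hat H(x_1^n|M)\ge n\hat H(x_1^n|F\times M)\ge-\log P(x_1^n)-O(\log\log n).\tag{3}$$

This excludes $|M|>k_0$.

Suppose that $|M|\le k_0$. The pair chain enters a closed communicating class $\mathcal C$, which projects onto $S$. Then $\hat H(x_1^n|M)$ tends to the conditional entropy of the next letter given $z$, under the stationary law on $\mathcal C$. This limit exceeds $H$, so that $M$ is excluded, unless $p(\cdot|s)$ is a function of $z$ on $\mathcal C$.

In the latter case, assign these distributions to the states of $M$. For $(s,z)\in\mathcal C$, the model started at $z$ then has the same law as the source started at $s$. By minimality, distinct states of $F$ have distinct laws, so $z$ determines $s$. Since $|M|\le k_0$, the class $\mathcal C$ is the graph of a bijection between the two state sets. Being closed, it identifies the next-state functions on the edges of $\Gamma$. The formula for $l_c$ follows from (3). □

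**Proof of Lemma 2.** Fix a coarsening $\Gamma'=(V,E)$ with $|E|-|V|=b$. For $|M|\le k$, let $M'$ be the part of the product graph $\Gamma'\times M$ that is reachable from the initial pair. Every word of positive probability labels a unique path from the root of $M'$. If $k_v\le k$ vertices of $M'$ lie over $v\in V$, then the number of edges of $M'$ minus its number of vertices is

$$\sum_vk_v(d_v-1)\le bk.\tag{4}$$

Explore $M'$ breadth first. Each of its at most $|E|k$ edges either discovers a new vertex or returns to one of at most $k$ known vertices over a specified vertex of $\Gamma'$. By (4), at most $bk+1$ edges return. Up to isomorphism, the number of possible rooted graphs $M'$ is therefore at most

$$2^{|E|k}k^{bk+1}.\tag{5}$$

Let $Q_{M'}$ be the process that uses, at each vertex of $M'$, the estimator of Krichevsky and Trofimov (1981) on the labels of the outgoing edges. A vertex of out-degree $d$ that is visited $N$ times loses at most $\frac12(d-1)\log(N+1)+O(1)$ bits against maximum likelihood. Since a vertex of $M'$ determines the state of $M$, (4) and concavity give

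$$-\log Q_{M'}(x_1^n)\le n\hat H(x_1^n|M)+\frac{bk}2\log\Bigl(1+\frac{\alpha n}{bk}\Bigr)+O(k).\tag{6}$$

Let $Q$ be the mixture that chooses $k$ with probability $2^{-k}$ and then chooses one of the graphs $M'$ uniformly. The ratio $Q(x_1^n)/P(x_1^n)$ is a nonnegative supermartingale, so it is almost surely bounded. The lemma follows from (5) and (6). □

**Proof of Lemma 3.** As in dictionary coding (Ziv and Lempel, 1978), we cut the sample into $m$ phrases, each carrying about $\log m$ bits. The machine stores the phrases as deterministic paths, which many occurrences share. The expensive part is to route the machine from the end of each phrase to the beginning of the next. The following device does this with about $1/b$ states per phrase.

A *switch* is a finite deterministic graph $\Phi$, with $|\Phi|$ vertices, together with a set $Y$ of loops called *keys*, having two properties.

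1. There are distinct vertices $\mathrm{in}$ and $\mathrm{out}$, no edge leaves $\mathrm{out}$, and every key labels a path from $\mathrm{in}$ to $\mathrm{out}$. In particular, $Y$ is a prefix code.
2. For any permutations $\sigma_y$, $y\in Y$, of a finite set $T$, there are permutations $\pi_e$ of $T$, one for each edge $e$, whose composition along the path of $y$ is $\sigma_y$ for every $y$.

Given the $\pi_e$, define a deterministic graph $\Phi\times T$ by letting each edge $e$ from $v$ to $v'$ lead from $(v,t)$ to $(v',\pi_e(t))$. In this graph, $y$ leads from $(\mathrm{in},t)$ to $(\mathrm{out},\sigma_y(t))$. We call the elements of $T$ *tracks*.

**Lemma 4.** *There are switches with $|Y|$ arbitrarily large and $|\Phi|\le|Y|/b+O(1)$.*

Lemma 4 is proved in the Appendix. We now fix a small $\varepsilon>0$ and let $m\to\infty$. Implied constants may depend on the source and on $\varepsilon$.

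*Keys of comparable probabilities.* Let $p_*$ be the least positive transition probability. Among any $k_0$ consecutive states on a path of $\Gamma$, one has at least two outgoing edges, because $\Gamma$ is strongly connected and $H>0$.

For $R>1$, let $\mathcal V(R)$ be the set of words $v$ with $0<P(v)\le1/R$ whose proper prefixes have probability greater than $1/R$ (Tunstall, 1967). This is a prefix code of total probability one. Its words have probability at least $p_*/R$ and length $O(\log R)$, and their number $R'$ lies between $R$ and $R/p_*$. Its prefix tree has at most $2k_0R'$ vertices.

Extend each word of $\mathcal V(R)$ to a loop by adding fewer than $k_0$ letters. By Lemma 4, fix a switch $(\Phi_0,Y_0)$ with $|\Phi_0|+3k_0\le(1+\varepsilon)|Y_0|/b$. Attach a copy of $\Phi_0$ to each leaf of the extended prefix tree, and merge the vertices $\mathrm{out}$. The result is a switch $(\Phi,Y)$ with $q=R'|Y_0|$ keys. Taking $R=\log^2m$, we have

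$$q\asymp\log^2m,\qquad|\Phi|\le(1+\varepsilon)q/b,\qquad P(y)\ge\eta/q,\qquad|y|\le D=O(\log\log m)\tag{7}$$

for all $y\in Y$, where $\eta>0$ does not depend on $m$.

*The parsing.* Each phrase starts in state $s_0$. Read a word of $\mathcal V(m^{1-\varepsilon})$, and continue until the source is in state $s_0$. Then make trials as follows. If the remaining data begin with a key $y$, accept it with probability $\eta/(qP(y))$, using an independent coin. An accepted key ends the phrase. If no key is accepted, read $D$ letters from the start of the trial, continue to state $s_0$, and make a new trial.

Every trial ends at a stopping time in state $s_0$, and it accepts each key with the same probability $\eta/q$. Write the $i$th phrase as $\tau_iy_i$, where $y_i$ is the accepted key, and call $\tau_i$ its *body*. By the strong Markov property, all the variables $\tau_1,y_1,\tau_2,y_2,\dots$ are independent. The keys are uniform on $Y$, and the bodies have a common law $\beta$.

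Let $\xi$ be the number of letters in a body after its initial word from $\mathcal V(m^{1-\varepsilon})$. The number of trials is geometric and the hitting times of $s_0$ have exponential tails, so $\mathbb E\xi^j=O(D^j)$ for every $j$. Call the body *regular* if $\xi\le\sqrt{\log m}$. Regular bodies have length $O(\log m)$, and for large $m$ there are at most $m^{1-\varepsilon/2}$ of them. The probability of an irregular body decays faster than every power of $1/\log m$. By the Cauchy–Schwarz inequality,

$$\mathbb E\bigl[(|\Phi|+|\tau_1|)\,\mathbf 1\{\tau_1\text{ irregular}\}\bigr]=O(\log^{-2}m).\tag{8}$$

*The tracks.* We assign tracks $t(1),\dots,t(m+1)$ to the first $m+1$ phrases. Phrase $1$, phrase $m+1$ and each phrase with an irregular body receive private tracks.

For each regular body $\tau$, form a bipartite multigraph on two copies of $Y$, with an edge $(y_{i-1},y_i)$ for every $2\le i\le m$ such that $\tau_i=\tau$. By König's theorem, it has a proper edge colouring with $\Delta_\tau$ colours, where $\Delta_\tau$ is its maximum degree. Make each colour class a new track. Phrases on the same track then have the same body, and for distinct $i,i'\le m$,

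$$y_i=y_{i'}\quad\Longrightarrow\quad t(i)\ne t(i')\ \text{ and }\ t(i+1)\ne t(i'+1).\tag{9}$$

Each of the $2q$ degrees in the multigraph is binomial with parameters $m-1$ and $\beta(\tau)/q$. Let $\delta_\tau$ be the largest absolute deviation of these degrees from their mean. Summing their variances and using the Cauchy–Schwarz inequality, we get

$$\Delta_\tau\le\frac{m\beta(\tau)}q+\delta_\tau,\qquad\sum_{\tau\ \rm regular}\mathbb E\delta_\tau\le\sum_{\tau\ \rm regular}\sqrt{2m\beta(\tau)}\le\sqrt2\,m^{1-\varepsilon/4}.\tag{10}$$

*The machine.* Let $T$ be the set of tracks. By (9), for each key $y$ the assignments $t(i)\mapsto t(i+1)$, over those $i\le m$ with $y_i=y$, extend to a permutation $\sigma_y$ of $T$. Form $\Phi\times T$ for these permutations.

For every track $t\ne t(m+1)$, add a new path from $(\mathrm{out},t)$ to $(\mathrm{in},t)$ that spells the body of that track. Attach a copy of $F$ whose initial state is $(\mathrm{out},t(m+1))$. Start at $(\mathrm{out},t(1))$, and define the missing transitions arbitrarily. The resulting machine $M$ reads the first $m$ bodies along the added paths, their keys in $\Phi\times T$, and all later letters in the copy of $F$.

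Assign probability one to each letter on an added path, use the true probabilities in the copy of $F$, and use uniform distributions elsewhere. Each phrase has source probability at most $m^{-(1-\varepsilon)}$. Hence, for every $n$,

$$n\hat H(x_1^n|M)\le\bigl[-\log P(x_1^n)-(1-\varepsilon)m\log m\bigr]^++mD\log\alpha.\tag{11}$$

A track with body $\tau$ requires at most $|\Phi|+|\tau|$ states. By (7), (8) and (10), for large $m$,

$$|M|\le\frac mq\bigl(|\Phi|+O(\log m)\bigr)+Z\le(1+2\varepsilon)\frac mb+Z,$$

where $Z\ge0$ and $\mathbb EZ=O(m/\log^2m)$. Thus $|M|\le(1+3\varepsilon)m/b$ except with probability $O(\log^{-2}m)$.

These probabilities are summable along $m_j=\lceil(1+\varepsilon)^j\rceil$. Almost surely, therefore, a machine of this size satisfying (11) exists for every large $m_j$. Its existence is a property of the data alone, so the coins play no further role. Given a large $k$, take the largest $m=m_j\le bk/(1+3\varepsilon)$. Then $m\ge(1-5\varepsilon)bk$ and $mD=o(k\log k)$. Since $\varepsilon$ is arbitrary, (11) proves the lemma. □

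**Remark.** For an aperiodic source, Theorems 1 and 2 remain true if only irreducible aperiodic machines are admitted. Given $n$, choose a word of length $O(\log n)$ that does not occur in $x_1^n$, and run the copy of $F$ in parallel with an automaton that searches for it. Keep only the part of $\Phi$ that lies on the paths of keys. Send the transitions that complete the absent word, and all missing transitions, to the initial state, and discard unreachable states. This adds $O(\log n)$ states and preserves (11). The new machine is strongly connected and has a self-loop at its initial state.

## 4. Discussion

The definition of $l_{\rm NP}$ omits the cost of describing the machine, which is constant when the machine is fixed. The Corollary shows exactly when this omission changes the complexity rate. If $2b>\alpha-1$, then $l_{\rm NP}$ falls below the entropy by an amount linear in $n$. It is then not asymptotically equivalent to any code length, including the predictive and semi-predictive complexities. Theorem 1 of Weinberger and Feder (1994), which compares those two with each other, is unaffected.

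The reduced rank also has a meaning that involves no probabilities. Let $L$ be the set of words that label paths from $s_0$ in $\Gamma$.

**Theorem 3.** *The class of deterministic finite acceptors with at most $k$ states, restricted to $L$, has VC dimension $(b+o(1))k\log k$.*

**Proof.** The behaviour of an acceptor on $L$ is determined by the graph $M'$ in the proof of Lemma 2 and a subset of its vertices. By (5), there are at most $k^{bk}2^{O(k)}$ behaviours. This gives the upper bound.

For the lower bound, fix $\varepsilon>0$ and a switch $(\Phi,Y)$. For large $w$, choose $w$ distinct *addresses* in $\{u_0,u_1\}^{\lceil\log w\rceil}$, and put $j=\lfloor(1-\varepsilon)\log w\rfloor$ and $B=\lceil w^{\varepsilon/2}\rceil$. We shatter the $w|Y|j$ loops

$$x\,y\,y\,u_0^i,\qquad x\text{ an address},\quad y\in Y,\quad1\le i\le j.$$

A labelling of these loops assigns a string $\chi(x,y)\in\{0,1\}^j$ to each pair $(x,y)$. Take $\lceil w/B\rceil+2^j$ bundles of $B$ tracks each. This makes $w+o(w)$ tracks in $o(w)$ bundles. Give each address its own track $t$, and let a prefix tree lead that address to $(\mathrm{in},t)$. For each $y$, there are enough bundles to choose $\sigma_y$ so that addresses with different values of $\chi(x,y)$ are sent to different bundles.

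Merge the vertices $(\mathrm{out},t)$ within each bundle. From each merged vertex, a prefix tree reads the second copy of $y$. The bundle and $y$ determine $\chi$, so this tree can lead to a path labelled $u_0^j$ that accepts according to $\chi$. One such path is needed for each $\chi\in\{0,1\}^j$.

The total number of states is at most $w(|\Phi|+4|u_0|+o(1))$. The lower limit of the VC dimension divided by $k\log k$ is thus at least $(1-\varepsilon)|Y|/(|\Phi|+4|u_0|)$, and Lemma 4 completes the proof. □

Our results are asymptotic. The constant in Lemma 4 depends on a finite-index subgroup whose index we do not bound, so no explicit rate is obtained in Theorem 1. We also leave open the form of Theorem 1 for general ergodic sources, whose return words need not concatenate freely.

## Appendix

Let $I$ be the augmentation ideal of the group ring $\mathbb Q\mathbb F$. It is a free left module with basis $\{a-1:a\in A\}$. Let $\mathcal D\supset\mathbb Q\mathbb F$ be Linnell's division ring, that is, the division closure of $\mathbb Q\mathbb F$ in the algebra of affiliated operators. Then $\mathcal D\otimes_{\mathbb Q\mathbb F}I$ is a left vector space of dimension $\alpha$ over $\mathcal D$. A finitely generated subgroup of $\mathbb F$ is *compressed* if it lies in no subgroup of smaller rank. We use $\mathcal D$ only to pass from the first of the following results to the second.

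**Theorem A** (Jaikin-Zapirain, 2026, Corollaries 1.2 and 1.5). *Let $J\le\mathbb F$ be compressed, with basis $g_1,\dots,g_r$.*

(i) *The vectors $1\otimes(g_i-1)$ are linearly independent in $\mathcal D\otimes_{\mathbb Q\mathbb F}I$.*

(ii) *Any two subgroups of rank $r$ that contain $J$ generate a subgroup of rank $r$.*

For a group $G$ and a homomorphism $\psi:G\to\mathbb R$, the *Novikov ring* $\mathcal N_\psi$ consists of the formal rational combinations of elements of $G$ that have, for every $t$, only finitely many terms with $\psi\ge t$. The opposite sign convention amounts to replacing $\psi$ by $-\psi$.

**Theorem B** (Kielak, 2020, Theorem 5.2). *Suppose that a homomorphism of finitely generated free left $\mathbb Q\mathbb F$-modules becomes surjective on applying $\mathcal D\otimes_{\mathbb Q\mathbb F}-$. Then there are a finite-index subgroup $G\le\mathbb F$ and a nonempty open set $U\subset\operatorname{Hom}(G,\mathbb R)$ such that it becomes surjective on applying $\mathcal N_\psi\otimes_{\mathbb QG}-$, for every $\psi\in U$.*

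This is the degree-zero case of Kielak's theorem on chain complexes over finitely generated residually finite rationally solvable groups, a class that includes $\mathbb F$.

**Proof of Lemma 4.** We construct an infinite periodic graph in which the permutations along the paths of $b+1$ suitable loops can be prescribed independently at every vertex. The switch is a long finite piece of this graph.

*Step 1: independent loops.* Let $r$ be the largest integer such that some $r$ loops form a basis of a compressed subgroup $J$. Then $1\le r\le\alpha$. By maximality, for every loop $h$ the group $\langle J,h\rangle$ lies in a subgroup of rank at most $r$. That rank is exactly $r$, since $J$ is compressed.

The group $\langle\Lambda\rangle$ is generated by finitely many loops. In the notation of Lemma 1, one may take the words $w_sr_s$ and $w_s\,a\,r_{f(s,a)}$ with $p(a|s)>0$, where $w_{s_0}$ and $r_{s_0}$ are empty. By Theorem A(ii), $\Lambda$ therefore lies in a subgroup of rank $r$, and Lemma 1 gives $r\ge b+1$.

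By Theorem A(i), there are loops $h_0,\dots,h_b$ for which the vectors $1\otimes(h_j-1)$ are independent. Complete these vectors to a basis using letters $h_{b+1},\dots,h_{\alpha-1}\in A$. Theorem B now applies to the map $(\mathbb Q\mathbb F)^\alpha\to I$ that sends the $j$th basis element to $h_j-1$. Let $G$ and $U$ be as in that theorem.

*Step 2: heights.* Write $\mathbb F=Gt_1\sqcup\dots\sqcup Gt_d$. The elements $t_ih_0^{d!}t_i^{-1}$ lie in $G$ and have nonzero exponent sum, so the characters that vanish on any one of them form a proper subspace. Choose a rational $\psi\in U$ that vanishes on none of them. Positive scaling does not change $\mathcal N_\psi$, so we may assume that $\psi(G)=\mathbb Z$.

Give $\gamma t_i$, $\gamma\in G$, the *height* $\psi(\gamma)$. The Cayley tree of $\mathbb F$ has an edge labelled $a$ from $g$ to $ga$, and the heights of adjacent vertices differ by a bounded amount. The height of an edge or path is that of its initial vertex. Identify the edge from $g$ to $ga$ with $g(a-1)\in I$. The edges then form a rational basis of $I$, and the sum of the edges on the path labelled $h_j$ from $g$ is $g(h_j-1)$.

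By Theorem B, each edge of height zero can be written as

$$t_i(a-1)=\sum_{i',j}\nu_{i'j}\,t_{i'}(h_j-1),\qquad\nu_{i'j}\in\mathcal N_\psi.$$

Truncate each $\nu_{i'j}$ at a sufficiently negative value of $\psi$. The discarded terms contribute only edges of negative height. Their total contribution is a finite combination of edges, since it is the difference of two such combinations. Thus $t_ia-t_i$ is a finite rational combination of differences $gh_j-g$, and of differences $ga'-g$ with $a'\in A$ and $g$ of negative height.

Join the two terms of each of these differences by a link. Summing coefficients over a connected component shows that $t_i$ and $t_ia$ are connected by links. Hence the tree contains a walk from $t_i$ to $t_ia$ made of paths labelled $h_j$ and edges of negative height, each traversed in either direction. After cancellation of backtracking, this walk is the single edge from $t_i$ to $t_ia$.

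Let $\Sigma$ be the quotient of the tree by the left action of $\ker\psi$. It is a deterministic graph with exactly $d$ vertices of each integer height. Every letter permutes its vertices, and $G$ acts on it by automorphisms that shift the heights. Let $\mathbb E$ be the free group on the edges of $\Sigma$. The *stride* $[v,j]\in\mathbb E$ is the product of the edges on the path labelled $h_j$ from $v$, and its height is that of $v$. There are $\alpha d$ edges and $\alpha d$ strides of each height.

Translating the walks above by $G$, we obtain an integer $C\ge1$ with the following property.

(∗) Each edge of height $t$ lies in the subgroup of $\mathbb E$ generated by the strides with heights in $[t-C,t+C]$ and the edges with heights in $[t-C,t-1]$.

We also take $C$ so large that the path of every stride stays within height $C$ of its initial vertex.

*Step 3: any finite family of strides is part of a basis of $\mathbb E$.* List the strides of height at least $-C$ as $\omega_1,\omega_2,\dots$, in order of nondecreasing height. Let $J_i$ be generated by $\omega_1,\dots,\omega_i$ and the edges with heights in $[-2C,-1]$. Each $J_i$ lies in the free factor $\mathbb E^+$ generated by the edges of height at least $-2C$.

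For $t\ge0$, put $i(t)=\alpha d(t+2C+1)$, the number of listed strides of height at most $t+C$. By (∗) and induction on $t$, the group $J_{i(t)}$ contains all edges with heights in $[-2C,t]$. Consequently $\bigcup_iJ_i=\mathbb E^+$. There are exactly $i(t)$ such edges, and deleting all other generators maps $J_{i(t)}$ onto the free group on them. Hence

$$\operatorname{rk}J_{i(t)}\ge i(t).\tag{12}$$

Adding a generator raises the rank by at most one, so the integers $i-\operatorname{rk}J_i$ are nondecreasing. By (12) they are constant from some index $i_0$ on. For $i>i_0$, a basis of $J_{i_0}$ together with $\omega_{i_0+1},\dots,\omega_i$ is then a generating family of $J_i$ of size $\operatorname{rk}J_i$. In a free group of finite rank, such a family is a basis.

It follows that the strides $\omega_i$, $i>i_0$, are part of a basis of $\mathbb E^+$, and hence of $\mathbb E$. Any finite family of strides can be moved into this set by a shift of heights, which proves the claim. In particular, permutations can be assigned to the edges of $\Sigma$ so that finitely many given strides take arbitrary prescribed values.

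*Step 4: the switch.* Call the orbits of the permutation $v\mapsto vh_0$ *lines*. If $v$ is the image of $\gamma t_i$, then $h_0^{d!}$ changes its height by $\psi(t_ih_0^{d!}t_i^{-1})\ne0$ and preserves the index $i$. Along each line, the height is therefore a nonconstant affine function of position, up to a bounded error. Every line has a vertex with height in $[0,C]$, so there are finitely many lines.

Let $N$ be large. On each line $\ell$, take the shortest segment containing all its vertices with heights in $[0,N]$. The paths of all strides starting on these segments stay within heights $[-C',N+C']$, where $C'$ does not depend on $N$. Let $\Sigma_N$ be the subgraph of $\Sigma$ on these heights. It has $dN+O(1)$ vertices. Redirect every edge that leaves $\Sigma_N$ to a new vertex $\mathrm{mid}$.

From the last vertex of the segment of $\ell$, read $h_0h_0\cdots$ until $\mathrm{mid}$ is reached. Call this path the *tail* of $\ell$, and let $\rho_\ell$ be the unread remainder, possibly empty, of the last copy of $h_0$.

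Choose words $x_\ell\in\{u_0,u_1\}^\mu$ so that in each of the families $(x_\ell)$ and $(\rho_\ell x_\ell)$ no member is a prefix of another. Under independent uniform choices, a given pair violates this with probability at most $2^{-\mu}$. Hence a value $\mu\ge1$ independent of $N$ suffices.

Add a prefix tree rooted at a new vertex $\mathrm{in}$, in which the last edge of $x_\ell$ enters the first vertex of the segment of $\ell$. Add a second prefix tree rooted at $\mathrm{mid}$, in which the last edge of every word $\rho_\ell x_\ell$ enters a new vertex $\mathrm{out}$. The resulting deterministic graph $\Phi$ has $dN+O(1)$ vertices.

Consider the pairs $(v,j)$ with $1\le j\le b$ for which both $v$ and $vh_j$ have heights in $[0,N]$. There are $bdN-O(1)$ of them. If $\ell$ and $\ell'$ are the lines of $v$ and $vh_j$, define

$$y(v,j)=x_\ell\,h_0^{\,i}\,h_j\,h_0^{\,i'}\,x_{\ell'}.$$

Here $h_0^i$ leads from the first vertex of the segment of $\ell$ to $v$. The word $h_0^{i'}$ leads from $vh_j$ to the end of the segment of $\ell'$, through its tail, and then through $\rho_{\ell'}$. Thus $y(v,j)$ is a loop, and it labels a path from $\mathrm{in}$ to $\mathrm{out}$.

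Let permutations $\sigma_{v,j}$ be given. By Step 3, assign permutations to the edges of $\Sigma$ so that $[v,0]$ is the identity for every $v$ on a segment, and $[v,j]$ has the value $\sigma_{v,j}$ for each of our pairs. Redirected edges keep their values. On the two prefix trees use the identity, except on the last edge of each word $\rho_\ell x_\ell$. That edge belongs to $\ell$ alone, and we give it the inverse of the composition along the tail of $\ell$.

The composition along $y(v,j)$ is now $\sigma_{v,j}$. Since these values are arbitrary and $\Phi$ is deterministic, the words $y(v,j)$ are distinct. They are therefore the keys of a switch with $|Y|=bdN-O(1)$ and $|\Phi|=dN+O(1)$. □
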